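# Which Interaction Functions Create Dominant Units in Spatial Autoregression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for spatial autoregressions usually assumes that no unit has a large influence on the rest of the system. When the weights are generated from unit characteristics by an unknown interaction function, this becomes a restriction on that function. This paper identifies the restriction exactly, for bounded functions of i.i.d. characteristics. If the function is symmetric up to a term that cancels under row normalization, influence is bounded on every undirected support of bounded degree. For every other function and every $\epsilon>0$, there are a fixed $\rho<1$ and regular undirected supports of fixed degree on which one unit has influence at least $n^{1-\epsilon}$. The sample mean then converges more slowly than $n^{-\epsilon}$. On regular supports, the root-$n$ rate cannot fail below an absolute value of $\rho$ that depends on neither the function nor the degree. For endogenous weights, a bound on expected influence alone yields a central limit theorem, with no restriction on neighborhood growth beyond bounded degree.

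**Keywords:** Spatial autoregression; endogenous spatial weights; dominant units; reversibility; random walk in random environment; central limit theorem.

**JEL Codes:** C14, C21, C31, D85.

## 1 Introduction

In the spatial autoregressive (SAR) model $Y=\rho WY+v$, a shock to unit $j$ moves the aggregate outcome by the $j$th column sum of $(I-\rho W)^{-1}$. Call this sum the *influence* of $j$. Classical asymptotic theory assumes that influence is uniformly bounded. When the researcher specifies $W$, the assumption can be checked.

Lee (2026) instead generates $W$ on a maintained support by row-normalizing $\exp g$, where $g$ is an unknown function of possibly endogenous characteristics. The aim is inference that does not depend on the functional form of $g$. This raises a prior question: can the functional form itself create a dominant unit?

There are good reasons to expect not. Suppose that the support is undirected and regular, the characteristics are i.i.d., and $g$ is bounded. Then there are no hubs, all units follow the same rule, and $E[W]$ is the symmetric equal-contiguity matrix. If $g$ is small, every realized weight is close to its equal-contiguity value.

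Nevertheless, dominant units can arise. This paper makes three contributions.

First, it proves a dichotomy. Call $g$ *reciprocal* if it becomes symmetric after adding a function of its first argument. Bounded reciprocal functions never create dominant units. Every other bounded function, however small, creates one of nearly maximal order on some regular support. The simulation and the empirical specification in Lee (2026) are both reciprocal, but arbitrarily small smooth perturbations of them are not.

Second, it shows that the phenomenon requires a minimum strength of spatial dependence. On regular supports, the expected column sums of $W^t$ grow at most like $C^t$ for an absolute constant $C$.

Third, it proves a central limit theorem (CLT) for endogenous weights on any support of bounded degree, under a condition on expected influence. On vertex-transitive supports, including expanders, the theorem covers every $g$ and every $|\rho|<1$.

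The negative half of the dichotomy is an existence result. Its supports have exponentially growing neighborhoods, and the construction takes $\rho$ close to one. It therefore does not contradict the increasing-domain theory of Lee (2026). It shows what prevents a functional-form-free theory of aggregates from extending to all sparse networks.

Section 1.1 reviews earlier work. Section 2 states the first two results, and Section 3 develops the limit theory. Section 4 gives an explicit planar example, and Section 5 concludes. The longer proofs are in the Appendix.

### 1.1 Related Literature

**Dominant units.** Kelejian and Prucha (1998) and Lee (2004) assume bounded column sums of the multiplier. Acemoglu et al. (2012) show how concentrated influence slows the decay of aggregate volatility, and Pesaran and Yang (2021) study estimation with dominant units. Golub and Jackson (2010) show that directed weights can concentrate influence even when degrees are bounded. In these papers the asymmetry is part of the specified matrix. With equal weights on an undirected graph, normalized influence (PageRank) is at most the degree (Henning, van der Hofstad and Litvak, 2024). Theorem 1(a) is a routine weighted version of that bound. The contribution here is the converse, Theorem 1(b).

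**Nonreversible random weights.** Reciprocity is Kolmogorov's cycle criterion (Kelly, 1979) applied to $g$. Fagnani and Delvenne (2015) study nonreversible perturbations of consensus matrices, and Sinai (1982) shows that random weights can localize a walk on the line. Those results concern long-run behavior without discounting. At a fixed $\rho<1$, influence on a line is bounded, and a dominant unit requires a systematic drift on a branching support. Nonreversibility alone need not produce a drift: i.i.d. gamma weights on directed edges give nonreversible chains whose time reversal has the same law (Sabot and Tournier, 2017). I show that weights generated by a bounded function of unit characteristics admit no such exception. The mechanism resembles a physical ratchet (Reimann, 2002). The proof uses standard network reduction rules; see Balázs and Folly (2016) for the nonreversible case.

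**Limit theory with random weights.** Qu and Lee (2015) and Lee (2026) treat endogenous weights through the Euclidean near-epoch-dependence theory of Jenish and Prucha (2012). Kojevnikov, Marmer and Song (2021) allow general networks, but require dependence to decay quickly relative to neighborhood growth. Jiang et al. (2025) dispense with a metric. Their SAR results condition on $W$ and restrict the realized multiplier. Li and Lunde (2026) average over a sparse graphon, with equal weights and diverging degrees. Theorem 2 includes the sampling variation in endogenous weights on a given support, and it restricts only a first moment of the multiplier. Its proof uses an exploration argument in the spirit of the tree-graph inequalities of Aizenman and Newman (1984).

## 2 Theoretical Framework

**Notation.** I write $\|\cdot\|_p$ for the $L^p$ norm and $\operatorname{osc}g=\sup g-\inf g$. Constants $c$ and $C$ do not depend on $n$ and may change between appearances.

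### 2.1 Model and Influence

A *support* is a simple undirected graph on $n$ units with no isolated unit. Write $i\sim j$ for adjacency and $N_i=\{j:j\sim i\}$.

**Assumption 2.1 (Anonymous weights).** The characteristics $Z_i\in\mathbb R^{d_Z}$ are i.i.d. with law $\nu$. For a measurable real function $g$, with $k=e^g$,
$$
w_{ij}=\frac{\mathbf 1\{j\sim i\}\,k(Z_i,Z_j)}{\sum_{l\sim i}k(Z_i,Z_l)} .
$$

This is the operator of Lee (2026) with pair characteristics $(Z_i,Z_j)$. Predetermined bilateral variables are omitted because they could simply encode a direction. Exchangeability gives $E[w_{ij}]=1/|N_i|$ for $j\sim i$.

Let $Y=\rho WY+v$, where $v$ collects the regression function and the disturbance. For $0\le\rho<1$, the influence of $j$ is
$$
\pi_j(\rho)=\sum_{t\ge0}\rho^t\sum_i(W^t)_{ij}.
$$
The sample mean is $\bar Y=n^{-1}\sum_j\pi_j(\rho)v_j$. Total influence is $n/(1-\rho)$, so no unit can have influence of larger order than $n$.

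### 2.2 Reciprocal Interaction Functions

**Definition 2.1 (Reciprocity).** The function $g$ is *reciprocal* if there is a measurable $u$ such that $u(a)+g(a,b)=u(b)+g(b,a)$ for $\nu^2$-almost every $(a,b)$.

Equivalently, for $\nu^3$-almost every $(a,b,c)$,
$$
g(a,b)+g(b,c)+g(c,a)-g(b,a)-g(c,b)-g(a,c)=0. \tag{1}
$$
To recover $u$ from (1), fix a typical $c$ and set $u(a)=g(c,a)-g(a,c)$.

Symmetric functions and functions of $b$ alone are reciprocal. So is the simulation design of Lee (2026), $g(a,b)=\gamma_1b+\gamma_2ab$ with a bounded scalar characteristic. Adding $\gamma_3ab^2$ makes the left side of (1) equal to $\gamma_3(a-b)(b-c)(c-a)$. This destroys reciprocity whenever $\gamma_3\ne0$ and $\nu$ has at least three support points.

### 2.3 The Dichotomy

The main step is to show that a nonreciprocal function turns some undirected graph into a one-way link.

Consider a finite connected graph with positive rates $A_{xy}$ and $A_{yx}$ on each edge. Its walk moves from $x$ to $y$ with probability proportional to $A_{xy}$. For two terminal vertices $\mathsf a\neq\mathsf b$, the *effective pair* $(F,B)$ of forward and backward rates is
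$$
F=\sum_yA_{\mathsf ay}P_y(\text{hit }\mathsf b\text{ before }\mathsf a),\qquad
B=\sum_yA_{\mathsf by}P_y(\text{hit }\mathsf a\text{ before }\mathsf b).
$$
A *module* is a finite connected simple graph with two nonadjacent terminals, i.i.d. characteristics of law $\nu$, and rates $A_{xy}=k(Z_x,Z_y)$. Its effective pair is a function of the characteristics.

**Lemma 2.1 (One-way modules).** Let $g$ be bounded and not reciprocal. After adding to $g$ a suitable bounded function of its first argument, which leaves $W$ unchanged, the following holds. For every $\eta>0$ there is a module with
$$
P(F\ge1,\ B\le\eta)\ge1-\eta/2. \tag{2}
$$

**Proof.** See Appendix A.1.

Placing such modules along the edges of a tree channels influence to the root.

**Theorem 1 (Dichotomy).** Suppose Assumption 2.1 holds and $g$ is bounded.

(a) If $g$ is reciprocal, then on every support with degrees at most $d$, and for every $\rho\in[0,1)$,
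$$
\max_j\pi_j(\rho)\le\frac{d\,e^{2\operatorname{osc}g}}{1-\rho}\qquad\text{almost surely.}
$$

(b) If $g$ is not reciprocal, then for every $\epsilon\in(0,1)$ there are an integer $d$, a number $\rho_\epsilon<1$, and connected $d$-regular supports of sizes $n\to\infty$, each with a distinguished unit $o$, such that
$$
P\{\pi_o(\rho)\ge n^{1-\epsilon}\}\to1\qquad\text{for every }\rho\in[\rho_\epsilon,1).
$$

**Proof.** See Appendix A.2.

In part (b), every column sum of $W$ has mean one and is at most $e^{\operatorname{osc}g}$. The dominant unit therefore has no unusual direct influence. It is also chosen before the characteristics are drawn, so its position does not come from an extreme value of $Z_o$.

**Corollary 2.1 (Aggregate fluctuations).** In the setting of Theorem 1, let the $v_i$ be i.i.d. standard normal and independent of $Z$. Then $\sqrt n\,\bar Y=O_p(1)$ for all $\rho\in[0,1)$ and all sequences of supports with bounded degree if and only if $g$ is reciprocal. Otherwise, for every $\epsilon\in(0,1)$, there are a fixed $\rho<1$ and regular supports of fixed degree on which $n^\epsilon|\bar Y|\to\infty$ in probability.

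**Proof.** Given $Z$, $\bar Y$ is centered normal with variance $n^{-2}\sum_j\pi_j^2$. Apply Theorem 1, using $\epsilon/2$ in part (b). $\square$

On those same supports, equal contiguity weights give $\operatorname{Var}\bar Y=1/\{n(1-\rho)^2\}$ exactly.

### 2.4 A Degree-Free Bound

If weights may encode direction, the column sums of $W^t$ on a $d$-regular support can reach $(d-1)^t$. Any $\rho>0$ then permits a dominant unit once $d$ is large. Anonymous weights cannot produce such strong funneling, even when $g$ is unbounded.

**Proposition 2.1 (Absolute bound on expected propagation).** Under Assumption 2.1, for every $g$, every $\nu$ and every regular support,
$$
\max_j\sum_iE[(W^t)_{ij}]\le200^{\,t}\qquad\text{for all }t\ge0.
$$

**Proof.** See Appendix A.3.

The constant is not optimized. The point is that it depends on neither the degree nor the function.

## 3 Asymptotics

This section allows the weights to be endogenous and does not require Assumption 2.1. Fix a radius $\ell_0\ge1$, and let $\mathcal B_i$ be the ball of that radius around $i$ in the support.

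**Assumption 3.1 (Local endogeneity).** Degrees are bounded uniformly in $n$, so that $|\mathcal B_i|\le\bar b$ for a constant $\bar b$. The coefficient $\rho\in(-1,1)$ is fixed. There are independent random elements $\omega_1,\dots,\omega_n$ and a number $p>4$ such that:

1. Row $i$ of $W$ is a probability vector on $N_i$. This row and $v_i$ are functions of $\omega_{\mathcal B_i}$, and $\|v_i\|_p\le C$.
2. The statistics of interest are $\psi_i=f_i(\omega_{\mathcal B_i},Y_{\mathcal B_i})$, where
$$
|f_i(\omega_{\mathcal B_i},y)-f_i(\omega_{\mathcal B_i},y')|\le L_i\sum_{j\in\mathcal B_i}|y_j-y_j'|.
$$
Here $L_i$ is a function of $\omega_{\mathcal B_i}$, and $\|L_i\|_p+\|f_i(\omega_{\mathcal B_i},0)\|_p\le C$.

The weights may thus depend arbitrarily on nearby disturbances. The class of statistics includes $Y_i$, instrumental-variable moments with local instruments $H_i$, and their Jacobian terms $H_i(WY)_i$. The primitives have finite-range dependence, which is more restrictive than the mixing allowed by Lee (2026).

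For $0<r<1$, define the maximal expected influence
$$
\Lambda(r)=\sup_n\max_jE[\pi_j(r)].
$$

**Theorem 2 (Limit theory from expected influence).** Suppose Assumption 3.1 holds.

(a) With no further condition,
$$
\|(W^tv)_i\|_p\le\{\bar b^2(t+1)\}^{1/p}\max_j\|v_j\|_p .
$$
Consequently the $Y_i$ are bounded in $L^p$, and $n^{-1}\sum_i(\psi_i-E\psi_i)\to0$ in probability.

(b) If $\Lambda(r)<\infty$ for some $r\in(|\rho|,1)$, then $\max_j\pi_j(|\rho|)=O_p(\log n)$.

(c) If $\Lambda(r)<\infty$ for some $r\in(\rho^2,1)$, then $\sigma_n^2=\operatorname{Var}(\sum_i\psi_i)=O(n)$. If also $\liminf\sigma_n^2/n>0$, then
$$
\sigma_n^{-1}\sum_i(\psi_i-E\psi_i)\xrightarrow{d}N(0,1).
$$

**Proof.** See Appendix A.4.

Lee (2026) controls $W^tv$ with the factor $\bar d^{\,t/p}$, where $\bar d$ is the maximal degree, and accordingly assumes $|\rho|\bar d^{1/p}<1$ or a high-level substitute. With $p=5$ and the maximal degree 14 of that paper's application, the inequality requires $|\rho|<0.59$. Part (a) shows that the amplification is only polynomial in $t$, so that restriction is unnecessary under Assumption 3.1.

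The value $\rho^2$ in part (c) cannot be lowered. Take a complete binary tree of depth $h$ with i.i.d. standard normal shocks. Let every nonroot unit put weight one on its parent, and let the root put weight one on a child. Then $\Lambda(r)<\infty$ for all $r<1/2$. At $\rho=2^{-1/2}$, each of the $2^s$ units at depth $s$ has $\pi_j^2\ge2^{h-s}$, so $\operatorname{Var}(\sum_iY_i)\ge cn\log n$.

**Corollary 3.1 (Primitive conditions).** Under Assumption 3.1, the conclusions of Theorem 2(b) and (c) hold for every $|\rho|<1$ in each of the following cases.

1. Balls of radius $t$ contain $e^{o(t)}$ units, uniformly in $n$ and in their center.
2. Assumption 2.1 holds and the supports are vertex-transitive, with $g$ arbitrary.
3. Assumption 2.1 holds and $g$ is bounded and reciprocal.

Under Assumptions 2.1 and 3.1, the conclusion of Theorem 2(c) also holds on all regular supports, for every $g$, when $|\rho|\le0.07$.

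**Proof.** In case 1, $\sum_i(W^t)_{ij}$ is at most the size of the ball of radius $t$ around $j$. In case 2, $E\pi_j(r)$ does not depend on $j$, so it equals $1/(1-r)$. Case 3 follows from Theorem 1(a). The last claim follows from Proposition 2.1, since $0.07^2<1/200$. $\square$

## 4 A Planar Example

The general construction may need a large degree. For a particular $g$, a simple support can suffice.

**Proposition 4.1 (Three types).** Let $\nu$ be uniform on $\{0,1,2\}$. Let $k(a,b)=3$ if $b\equiv a+1\pmod 3$, and $k(a,b)=1$ otherwise. Then the conclusion of Theorem 1(b) holds with connected planar supports of maximal degree four in place of regular supports.

**Proof.** See Appendix A.5.

The module is a chain of diamonds, each consisting of two triangles with a common edge. The drift across one diamond is small, about $0.0033$ on the logarithmic scale, so the chain must be long.

## 5 Conclusion

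A bounded interaction function is free of dominant units on all supports of bounded degree exactly when it is reciprocal. Reciprocity is a linear restriction on $g$. It can be imposed on a sieve by combining symmetric terms with terms in the neighbor's characteristic alone. When it is not imposed, a bound on expected influence still delivers a CLT with endogenous weights.

One quantitative question remains open. Let $\rho_*$ be the infimum of the values of $\rho>0$ at which, with the shocks of Corollary 2.1, the root-$n$ rate fails for some anonymous weights on regular supports of some fixed degree. The results above give $0.07\le\rho_*<1$. I have not determined its value.

## Appendix

### A.1 Proof of Lemma 2.1

**Proof idea.** First build a link whose effective pair is constant and symmetric. Next, use nonreciprocity to find a link whose ratio $Q=F/B$ is nondegenerate and has the same law as $1/Q$. Enclosing it between constant links and taking many copies in parallel produces the ratio $E[Q]$, which exceeds one.

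**Reduction rules.** Remove a nonterminal vertex $z$, and add $A_{xz}A_{zy}/\sum_lA_{zl}$ to $A_{xy}$ for all remaining $x\ne y$. This leaves $(F,B)$ unchanged, as one sees by substituting out $z$ in the linear equations for the hitting probabilities. Hence $(F,B)$ is continuous and homogeneous of degree one in the rates.

Effective pairs add in parallel. For $L$ links in series, repeated removal gives
$$
\frac1F=\sum_{l=1}^L\frac1{F_l}\prod_{s<l}\frac{B_s}{F_s},\qquad \frac BF=\prod_{l=1}^L\frac{B_l}{F_l}. \tag{A.1}
$$

Let $\mu>0$ be the solution, unique up to scale, of the balance equations $\sum_x\mu_xA_{xy}=\mu_y\sum_xA_{yx}$. Removing a vertex preserves these equations, so
$$
F/B=\mu_{\mathsf b}/\mu_{\mathsf a}. \tag{A.2}
$$

**Attainable pairs.** Let $V$ be a finite vertex set containing the terminals. Call a pair $(F,B)$ of positive functions of $(Z_x)_{x\in V}$ *attainable* if there are modules $H_1,H_2,\dots$, with these terminals and with vertex sets containing $V$, such that
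$$
N^{-1}(F_{H_N},B_{H_N})-(F,B)\to0\quad\text{in probability.}
$$
Attainable pairs are closed under four operations.

- *Multiplication by a constant $c>0$.* Use $H_{\lceil cN\rceil}$.
- *Series and parallel composition.* Glue otherwise disjoint modules at their terminals. The result is simple because terminals are nonadjacent.
- *Positive limits in probability.* If attainable pairs on sets $V_t\supseteq V$ converge to a positive pair on $V$, take a diagonal sequence of modules.
- *Conditional expectation given $(Z_{\mathsf a},Z_{\mathsf b})$, for bounded pairs.* Put $M$ copies in parallel, divide by $M$, and let $M\to\infty$.

The basic examples come from complete bipartite graphs $K_{m,N}$ with $m\ge2$ fixed. Number the $m$ hubs $1,\dots,m$, and take hubs 1 and 2 as terminals. Remove the other $N$ vertices and divide the rates by $N$. By the law of large numbers, the rates between hubs converge to
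$$
A_{xy}=\int\frac{k(Z_x,z)\,k(z,Z_y)}{\sum_{l\le m}k(z,Z_l)}\,\nu(dz). \tag{A.3}
$$
The effective pair $(F^m,B^m)$ of (A.3) is therefore attainable. Both components lie between positive constants.

**Step 1: a constant link.** Write $(F^2,B^2)=(\kappa(a,b),\kappa(b,a))$, where $a$ and $b$ are the terminal characteristics. Put three such links in series, multiplied by $t$, $1$ and $t$, and let $x$ and $y$ be the intermediate characteristics. By (A.1), the effective pair converges as $t\to\infty$ to
$$
\left(\frac{\kappa(a,x)}{\kappa(x,a)}\kappa(x,y),\ \frac{\kappa(b,y)}{\kappa(y,b)}\kappa(y,x)\right).
$$
Integrating out $x$ and $y$ gives $(\phi(a),\phi(b))$ for a single function $\phi$, which lies between positive constants.

Now replace $k(a,b)$ by $k(a,b)/\phi(a)$. This changes neither the walk nor the failure of reciprocity. In every module it divides $F$ by $\phi(Z_{\mathsf a})$ and $B$ by $\phi(Z_{\mathsf b})$. Hence $(1,1)$ is attainable for the new $k$, to which all quantities below refer.

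**Step 2: a nondegenerate ratio.** I claim that $Q_m=F^m/B^m$ is not almost surely one for some $m$.

Suppose otherwise. By (A.2) and exchangeability of the hubs, the balance vector of (A.3) is constant across hubs. Thus $\sum_xA_{x1}=\sum_xA_{1x}$, where the term $x=1$ may be included on both sides. Almost surely, for all $m\ge2$,
$$
\int k(z,Z_1)\frac{\sum_{l\le m}k(Z_l,z)}{\sum_{l\le m}k(z,Z_l)}\,\nu(dz)=\int k(Z_1,z)\,\nu(dz). \tag{A.4}
$$
Put $D(z)=\int k(z,a)\nu(da)$ and $D^*(z)=\int k(a,z)\nu(da)$. Let $m\to\infty$ in (A.4). The strong law, Fubini's theorem and bounded convergence give
$$
\int k(z,a)\frac{D^*(z)}{D(z)}\,\nu(dz)=D(a)\quad\text{for almost every }a.
$$
So the Markov kernel $k(z,a)\nu(da)/D(z)$ maps $D^*\nu$ to $D\nu$. By definition it also maps $D\nu$ to $D^*\nu$. It therefore maps the signed measure $(D-D^*)\nu$, which has total mass zero, to its negative. The kernel is bounded below by $c\nu$, so it strictly contracts such measures in total variation. Hence $D=D^*$ almost everywhere.

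The right side of (A.4) now equals $\int k(z,Z_1)\nu(dz)$. With $\Delta(b,z)=k(b,z)-k(z,b)$, it follows that
$$
\int k(z,Z_1)\frac{\sum_{l\le m}\Delta(Z_l,z)}{\sum_{l\le m}k(z,Z_l)}\,\nu(dz)=0. \tag{A.5}
$$
For $m\ge3$, (A.5) also holds with $l=2$ omitted from both sums. Call the shortened numerator and denominator $U_m(z)$ and $V_m(z)$. For almost every $z$, $U_m/m\to D^*(z)-D(z)=0$ and $V_m/m\to D(z)$. Therefore
$$
m\left\{\frac{U_m+\Delta(Z_2,z)}{V_m+k(z,Z_2)}-\frac{U_m}{V_m}\right\}
=\frac{m\{\Delta(Z_2,z)-k(z,Z_2)U_m/V_m\}}{V_m+k(z,Z_2)}
\to\frac{\Delta(Z_2,z)}{D(z)},
$$
and the expression is uniformly bounded. Subtracting the two versions of (A.5) and passing to the limit gives
$$
\int\frac{\Delta(b,z)\,k(z,a)}{D(z)}\,\nu(dz)=0\quad\text{for almost every }(a,b).
$$
Let $T$ be the Hilbert–Schmidt operator on $L^2(\nu)$ with kernel $k(a,b)/\sqrt{D(a)D(b)}$. The last display says that $(T-T^*)T=0$. Thus
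$$
\|T-T^*\|_{\mathrm{HS}}^2=2\operatorname{tr}(T^*T)-2\operatorname{tr}(T^2)=0.
$$
So $k$ is symmetric almost everywhere, which contradicts nonreciprocity and proves the claim.

**Step 3: a one-way link.** Fix such an $m$. Exchanging hubs 1 and 2 shows that $Q_m$ and $1/Q_m$ have the same law. Hence
$$
\theta=E[Q_m]=\tfrac12E[Q_m+1/Q_m]>1.
$$
Put $(t,t)$, $t(F^m,B^m)$ and $(1,1)$ in series. By (A.1), the effective pair tends to $(Q_m,1)$ as $t\to\infty$. The variable $Q_m$ is independent of the characteristics of the two outer terminals, so $(\theta,1)$ is attainable.

Putting $L$ copies in series and rescaling shows that $(2,2\theta^{-L})$ is attainable. Choose $L$ with $2\theta^{-L}<\eta$. Then, for large $N$, the module $H_N$ satisfies
$$
P(F\ge N,\ B\le\eta N)\ge1-\eta/4.
$$

It remains to remove the factor $N$. Let $k_-=\inf k$ and $k_+=\sup k$. Apply the last display with $\eta'=\eta\,k_-^2/(4k_+^2)$ in place of $\eta$, and with $N\ge k_+$. Put one ordinary edge, with rates $(F_0,B_0)\in[k_-,k_+]^2$, in series before $H_N$. On the event in the display, (A.1) shows that the new pair $(F',B')$ satisfies
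$$
\frac1{F'}=\frac{1+B_0/F}{F_0}\le\frac2{k_-},\qquad B'=F'\,\frac{B_0}{F_0}\,\frac BF\le k_+\eta',
$$
where the second bound uses $F'\le F_0$. Multiplying $k$ by the constant $2/k_-$, which does not depend on $\eta$, gives (2). $\square$

### A.2 Proof of Theorem 1

**Proof idea.** Reciprocity makes $W$ reversible with a nearly uniform invariant measure. Without it, one-way modules carry walks from a large set of leaves to the root of a tree.

**Part (a).** Put $c_{ij}=\mathbf 1\{i\sim j\}e^{u(Z_i)}k(Z_i,Z_j)$ and $c_i=\sum_jc_{ij}$. Almost surely, $c_{ij}=c_{ji}$ and $|u(Z_i)-u(Z_j)|\le\operatorname{osc}g$ for all $i,j$. Since $w_{ij}=c_{ij}/c_i$, we have $\sum_ic_i(W^t)_{ij}=c_j$. Therefore
$$
\sum_i(W^t)_{ij}\le c_j/\min_ic_i\le d\,e^{2\operatorname{osc}g}.
$$
Multiply by $\rho^t$ and sum over $t$.

**Part (b): the support.** Choose $\eta\in(0,1/8]$ with $2(1-2\eta)(1-3\eta)>2^{1-\epsilon}$, and a module $H$ satisfying (2). Take a complete binary tree of depth $h$ with root $o$, and call its vertices *junctions*. Replace each edge by a copy of $H$, with $\mathsf a$ at the child and $\mathsf b$ at the parent.

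To make the graph regular, fix an odd $d\ge3|H|$, where $|H|$ is the number of vertices of $H$. On $d+2$ vertices, take the complement of the disjoint union of a two-edge path and a perfect matching of the other $d-1$ vertices. This connected graph has one vertex of degree $d-1$, and all its other vertices have degree $d$. Attach copies of it, each by a single edge at the deficient vertex, until every vertex has degree $d$. Then $2^h\le n\le C2^h$. A walk that enters an attached copy must return through the same edge, so hitting probabilities among the original vertices are unchanged.

**Moving toward the root.** Call a nonleaf junction *sound* if both modules joining it to its children have $F\ge1$ and $B\le\eta$. This has probability at least $1-\eta$. Call a leaf *open* if all $h$ of its ancestors are sound.

Fix the characteristics, and let $x\ne o$ be a junction on the path from an open leaf to $o$. Run the chain $W$ from $x$ until the first time $\tau$ at which it hits another junction. Adjacent junctions are reached first with probabilities proportional to the effective rates toward them. The parent is therefore reached first with probability at least $1/(1+2\eta)\ge1-2\eta$.

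Before time $\tau$ the chain stays in a set of bounded size, and its transition probabilities along edges are at least $e^{-\operatorname{osc}g}/d$. Hence $E_x\tau\le C_0$, uniformly in $h$, $x$ and the characteristics. Set $\rho_\epsilon=1-\eta/C_0$. Since $\rho^\tau\ge1-(1-\rho)\tau$, every $\rho\in[\rho_\epsilon,1)$ satisfies
$$
E_x[\rho^\tau;\ \text{the parent is reached first}]\ge1-3\eta.
$$
By the strong Markov property, the hitting time $T_o$ of $o$ from an open leaf $i$ satisfies
$$
[(I-\rho W)^{-1}]_{io}\ge E_i[\rho^{T_o}]\ge(1-3\eta)^h. \tag{A.6}
$$

**Counting open leaves.** The soundness events of two distinct junctions involve disjoint sets of characteristics unless one junction is the parent of the other. Let $p_j$ be the probability that $j$ consecutive junctions on a descending path are sound, with $p_0=p_{-1}=1$. Then $p_{j+1}\ge p_j-\eta p_{j-1}$, and induction gives $p_{j+1}\ge(1-2\eta)p_j$.

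Put $\zeta=2(1-2\eta)\ge3/2$. The number $O_h$ of open leaves has mean $2^hp_h\ge\zeta^h$. Two leaves whose last common ancestor has depth $s$ are both open with probability at most
$$
p_h\,p_{h-s-2}\le p_h^2(1-2\eta)^{-s-2}.
$$
Each leaf has $2^{h-s-1}$ such partners, so
$$
E[O_h^2]\le E[O_h]+2(EO_h)^2\sum_{s\ge0}\zeta^{-s-2}\le4(EO_h)^2.
$$
The Paley–Zygmund inequality gives $P(O_h\ge\zeta^h/2)\ge1/16$.

Apply this bound to the $2^\ell$ subtrees rooted at depth $\ell=\lceil\sqrt h\rceil$, which have disjoint vertex sets. With probability tending to one, some subtree has at least $\zeta^{h-\ell}/2$ leaves that are open relative to its own root. From that root, a path of length at most $\ell|H|$ leads to $o$, with discounted probability at least $c^\ell$. Combining this with the hitting-time bound in (A.6) for the subtree,
$$
\pi_o(\rho)\ge\tfrac12c^\ell\{\zeta(1-3\eta)\}^{h-\ell}.
$$
By the choice of $\eta$, the right side exceeds $n^{1-\epsilon}$ for large $h$. $\square$

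### A.3 Proof of Proposition 2.1

**Proof idea.** After averaging over the characteristics, the walk can favor a particular neighbor only through information gained at earlier steps. Each step produces an amount of information whose law does not depend on the degree. A two-index recursion tracks where that information lies.

Let the degree be $d$. Generate the walk $x_0,x_1,\dots$ as follows. At step $t$, each $l\sim x_t$ receives a fresh exponential clock of rate $k(Z_{x_t},Z_l)$. The first clock rings at time $\tau_t$, and its owner is $x_{t+1}$. Let $\mathcal F_t$ be generated by $(x_s,Z_{x_s})_{s\le t}$ and $(\tau_s)_{s<t}$.

The likelihood of this history factorizes over the unvisited units. Given $\mathcal F_t$, their characteristics are therefore independent, and that of an unvisited $l$ has $\nu$-density proportional to
$$
\exp\Big\{-\sum_{s<t:\ l\sim x_s}\tau_s\,k(Z_{x_s},z)\Big\}. \tag{A.7}
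$$
The clocks at step $t$ are thus conditionally independent, with continuous cumulative hazards
$$
\gamma_l(\tau)=-\log E\big[e^{-\tau k(Z_{x_t},Z_l)}\mid\mathcal F_t\big],\qquad \gamma=\sum_{l\sim x_t}\gamma_l .
$$
Define random measures on the units by $m_0(l)=\mathbf 1\{x_0=l\}$ and
$$
m_{t+1}(l)=\mathbf 1\{x_{t+1}=l\}+\mathbf 1\{l\sim x_t\}\gamma_l(\tau_t).
$$
Let $M_t\ge1$ be the total mass of $m_t$. Given $\mathcal F_t$, the variable $M_{t+1}-1=\gamma(\tau_t)$ is standard exponential. So $M_{t+1}$ has conditional mean 2 and conditional second moment 5.

**One step.** Put $S_l=\sum_{s\le t}m_s(l)$. For unvisited $l$, the $\nu$-integral of (A.7) telescopes to $e^{-S_l}$. Since (A.7) is at most one, the conditional law of $Z_l$ is within total variation distance $1-e^{-S_l}\le S_l$ of $\nu$. For visited $l$, we have $S_l\ge1$. In both cases, for $l\sim x_t$,
$$
|1-e^{-\gamma_l(\tau)}-G(\tau)|\le S_l,\qquad G(\tau)=\int\big(1-e^{-\tau k(Z_{x_t},z)}\big)\nu(dz).
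$$
Averaging over $l\sim x_t$ gives $G\le d^{-1}(\gamma+\sum_{l\sim x_t}S_l)$.

Fix $y\sim x_t$, and put $J=S_y+d^{-1}\sum_{l\sim x_t}S_l$. The inequality $a\le(1+a)(1-e^{-a})$ for $a\ge0$ yields
$$
\gamma_y\le(1+\gamma)(J+\gamma/d).
$$
Given $\mathcal F_t$, unit $y$ wins at a time in $d\tau$ with probability $e^{-\gamma(\tau)}d\gamma_y(\tau)$. Integration by parts then gives
$$
\begin{aligned}
E[m_{t+1}(y)M_{t+1}\mid\mathcal F_t]
&=\int(1+\gamma)e^{-\gamma}\,d\gamma_y+\int\gamma_y(1+\gamma)e^{-\gamma}\,d\gamma\\
&=\int\gamma_y(1+2\gamma)e^{-\gamma}\,d\gamma\ \le\ 8J+19/d .
\end{aligned}
$$
If $t\ge1$, then $J\ge1/d$ because $x_{t-1}\sim x_t$. Hence, for $t\ge1$ and every unit $y$,
$$
E[m_{t+1}(y)M_{t+1}\mid\mathcal F_t]\le27\sum_{s\le t}\Big\{m_s(y)+\frac1d\sum_{x\sim y}\mathbf 1\{x_t=x\}\,m_s(N_x)\Big\}. \tag{A.8}
$$

**The recursion.** Let $\mathbf E$ denote expectation summed over all starting units. For $r\le t$, put $\Pi_{r,t}=M_{r+1}\cdots M_t$ and
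$$
\alpha_t=\max_y\mathbf E[m_t(y)M_t],\qquad
\beta_{t,r}=\max_y\mathbf E[m_t(y)\,m_r(N_y)\,\Pi_{r,t}].
$$
Note that $\beta_{t,t}\le\alpha_t$. I show by induction on $t$ that
$$
\alpha_t\le200^t,\qquad \beta_{t,r}\le100^{t-r}200^r. \tag{A.9}
$$
We have $\alpha_0=1$. Exchangeability of the neighbors gives $\alpha_1=5$, and $\beta_{1,0}\le\alpha_1$. So (A.9) holds for $t\le1$.

Assume it holds up to some $t\ge1$. By (A.8),
$$
\alpha_{t+1}\le27\sum_{s\le t}(\alpha_s+\beta_{t,s})\le27\cdot4\cdot200^t\le200^{t+1}.
$$
For $r\le t$, multiply (A.8) by $m_r(N_y)\Pi_{r,t}$ and apply $\mathbf E$. The two terms in braces contribute as follows.

- For $s<r$, use $m_r(N_y)\le M_r$. The first term contributes at most $2^{t-r+1}\alpha_s$. The second contributes at most $\beta_{t,s}$, because $\mathbf 1\{x_t=x\}\le m_t(x)$ and $M_r\Pi_{r,t}\le\Pi_{s,t}$.
- For $s\ge r$, conditioning on $\mathcal F_s$ bounds the first contribution by $2^{t-s}\beta_{s,r}$. In the second, the sum over $x$ is at most $M_s$. Conditioning on $\mathcal F_r$ bounds that contribution by $5^{t-r}d^{-1}\mathbf E[m_r(N_y)M_r]\le5^{t-r}\alpha_r$.

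Summing these four bounds over $s$,
$$
\frac{\beta_{t+1,r}}{100^{t-r}200^r}\le27\Big\{\frac2{199}+1+\frac{50}{49}+\frac{t-r+1}{20^{t-r}}\Big\}<100 .
$$
This proves (A.9). Finally, $\sum_iE[(W^t)_{iy}]=\mathbf E[\mathbf 1\{x_t=y\}]\le\alpha_t$. $\square$

### A.4 Proof of Theorem 2

**Proof idea.** A walk of $t$ steps inspects only $O(t)$ primitives, however fast neighborhoods grow. Whether a second walk reaches the inspected set depends only on primitives outside that set. A bound on first moments therefore also controls collisions between walks.

**Exploration.** Fix $t$. From each $i$, run a walk $X^i_0,\dots,X^i_t$ with transition matrix $W$, driven by its own independent random seed $U_i$. Put
$$
\mathcal E_i=\bigcup_{s\le t}\mathcal B_{X^i_s},\qquad \tilde v_i=v_{X^i_t}.
$$
Then $|\mathcal E_i|\le\bar b(t+1)$ and $(W^tv)_i=E[\tilde v_i\mid\omega]$.

Changing $\omega$ outside $\mathcal E_i$ changes neither the walk nor $\tilde v_i$. For a fixed set $A$, it follows that $\{\mathcal E_i\cap A=\emptyset\}$ is determined by $(\omega_{A^c},U_i)$, and that $\{\mathcal E_i=A\}$ is determined by $(\omega_A,U_i)$.

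Let $\lambda_t=\max_j\sum_{s\le t}\sum_iE[(W^s)_{ij}]$, so that $1\le\lambda_t\le r^{-t}\Lambda(r)$. A union bound gives
$$
\sum_iP(\mathcal E_i\cap A\ne\emptyset)\le\bar b\,|A|\,\lambda_t.
$$
For a set $I$ of walkers, let $\mathcal E_I=\bigcup_{i\in I}\mathcal E_i$. Let $\mathcal G_I$ be generated by their seeds, the set $\mathcal E_I$, and the values of $\omega$ on it. On $\{\mathcal E_I=A\}$, this information involves only $(\omega_A,U_I)$, which is independent of $\{\mathcal E_i\cap A\ne\emptyset\}$ for $i\notin I$. Counting the members of $I$ separately,
$$
\sum_iP(\mathcal E_i\cap\mathcal E_I\ne\emptyset\mid\mathcal G_I)\le|I|K_t,\qquad K_t=2\bar b^2(t+1)\lambda_t. \tag{A.10}
$$

**Part (a).** We have
$$
|\tilde v_i|^p\le\sum_x|v_x|^p\,\mathbf 1\{\mathcal E_i\cap\mathcal B_x\ne\emptyset\}.
$$
The two factors in each term are independent, and at most $\bar b^2(t+1)$ of the indicators equal one. Taking expectations and using Jensen's inequality proves the moment bound.

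Let $Y^{[m]}=\sum_{t\le m}\rho^tW^tv$ and $\psi_i^{[m]}=f_i(\omega_{\mathcal B_i},Y^{[m]}_{\mathcal B_i})$. By Hölder's inequality, the $\psi_i^{[m]}$ are bounded in $L^{p/2}$, and
$$
\|\psi_i-\psi_i^{[m]}\|_{p/2}\le\delta_m:=C\sum_{t>m}|\rho|^t(t+1)^{1/p}\to0. \tag{A.11}
$$
For fixed $m$, the variable $\psi_i^{[m]}$ depends only on primitives within distance $m+2\ell_0$ of $i$. These variables therefore have a dependency graph of bounded degree, and their sum has variance $O(n)$. Chebyshev's inequality and (A.11) give the law of large numbers.

**Part (b).** Let $N=\sum_i\mathbf 1\{X^i_t=j\}$, so that $EN\le K_t$. For an integer $q\ge1$, expand $N^q$ over $q$-tuples of walkers. If all walkers in a tuple $I$ end at $j$, then every walker that ends at $j$ has an explored set meeting $\mathcal E_I$. Thus (A.10) gives $E[N^{q+1}]\le qK_tE[N^q]$, and hence $\|N\|_q\le qK_t$.

Since $E[N\mid\omega]=\sum_i(W^t)_{ij}$,
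$$
\|\pi_j(|\rho|)\|_q\le q\sum_t|\rho|^tK_t\le Cq\qquad\text{for every integer }q\ge1.
$$
So $E\exp\{c\,\pi_j(|\rho|)\}\le C$, and a union bound over $j$ completes the proof.

**Part (c).** Put $\tilde L_j=\sum_{i\in\mathcal B_j}L_i$. Run the exploration with balls of radius $2\ell_0$, which changes only the constant $\bar b$. Then $\xi_j=\tilde L_j|\tilde v_j|$ is $\mathcal G_{\{j\}}$-measurable, and $E\xi_j^2\le C(t+1)$ by the proof of part (a).

Let $\Xi_l=\sum_j\xi_j\mathbf 1\{l\in\mathcal E_j\}$. Using $2\xi_j\xi_{j'}\le\xi_j^2+\xi_{j'}^2$ and (A.10),
$$
\sum_lE[\Xi_l^2]\le\sum_jE\Big[\xi_j^2\sum_{j'}|\mathcal E_j\cap\mathcal E_{j'}|\Big]
\le\bar b(t+1)K_t\sum_jE\xi_j^2\le Cn(t+1)^3r^{-t}.
$$
Let a superscript $(l)$ indicate that $\omega_l$ has been replaced by an independent copy, with the seeds held fixed. Define
$$
D_{t,l}=\sum_{j:\ \operatorname{dist}(j,l)>2\ell_0}\tilde L_j\,\big|(W^tv)_j-(W^tv)_j^{(l)}\big|.
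$$
For these $j$, the replacement changes neither $\tilde L_j$ nor the event $\{l\in\mathcal E_j\}$. Off that event it does not change $\tilde v_j$. Hence $D_{t,l}\le E[\Xi_l+\Xi_l^{(l)}\mid\omega,\omega^{(l)}]$, and
$$
\sum_lE[D_{t,l}^2]\le Cn(t+1)^3r^{-t}. \tag{A.12}
$$

Let $R_m=\sum_i(\psi_i-\psi_i^{[m]})$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that
$$
\operatorname{Var}R_m\le\tfrac12\sum_lE\big[(R_m-R_m^{(l)})^2\big].
$$
Fix $M\ge3\ell_0$, and split $R_m-R_m^{(l)}$ according to the distance from $i$ to $l$.

- By (A.11), the units within distance $M$ contribute at most $C_M\delta_m$ in $L^2$.
- For the other units, $f_i(\omega_{\mathcal B_i},\cdot)$ is unchanged. So is $(W^tv)_j$ for $j\in\mathcal B_i$ and $t\le M-2\ell_0$. Their total contribution is at most $2\sum_{t>M-2\ell_0}|\rho|^tD_{t,l}$ in absolute value.

Minkowski's inequality and (A.12) give
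$$
\big(n^{-1}\operatorname{Var}R_m\big)^{1/2}\le C_M\delta_m+C\sum_{t>M-2\ell_0}(t+1)^{3/2}\big(|\rho|/\sqrt r\big)^t .
$$
The series converges because $r>\rho^2$, so $\sigma_n^2=O(n)$. Letting $m\to\infty$ and then $M\to\infty$ shows that
$$
\lim_{m\to\infty}\sup_n\ n^{-1}\operatorname{Var}R_m=0. \tag{A.13}
$$

It remains to treat the truncated sum. Theorem 2.7 of Chen and Shao (2004) concerns $n$ centered variables whose sum has variance one, whose $L^q$ norms are at most $\vartheta$ for some $q\in(2,3]$, and whose dependency graph has degrees at most $D\ge2$. It bounds the Kolmogorov distance of their sum from $N(0,1)$ by $75D^{5(q-1)}n\vartheta^q$.

If $\liminf\sigma_n^2/n>0$, then by (A.13) the variance of $\sum_i\psi_i^{[m]}$ is of exact order $n$ for each large fixed $m$. The bound applies with $q=\min(3,p/2)$ and $\vartheta=O(n^{-1/2})$, and it tends to zero. Letting $m\to\infty$ and using (A.13) proves the CLT. $\square$

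### A.5 Proof of Proposition 4.1

**Proof idea.** One diamond has $E\log(F/B)>0$, so a long chain of diamonds is a one-way module.

A diamond has two adjacent vertices $p,q$ and two nonadjacent vertices $x,y$, each joined to both $p$ and $q$. Take $\mathsf a=x$ and $\mathsf b=p$. By (A.2) and symmetry,
$$
2E\log(F/B)=E\log\frac{\mu_p\mu_q}{\mu_x\mu_y}.
$$
If $Z_p=Z_q$, then $\mu_p=\mu_q$ and $\mu_x/\mu_p=k(Z_p,Z_x)/k(Z_x,Z_p)$, whose logarithm has conditional mean zero. The same holds for $y$.

The case $Z_p\ne Z_q$ has probability $2/3$. By rotating the types and exchanging $p$ and $q$, we may take $(Z_p,Z_q)=(0,1)$. The balance equations then have the following solutions.

| $(Z_x,Z_y)$ | Orderings | $(\mu_p,\mu_q,\mu_x,\mu_y)$ | $\mu_p\mu_q/(\mu_x\mu_y)$ |
|---|---|---|---|
| $(0,0)$ | 1 | $(1,3,1,1)$ | $3$ |
| $(0,1)$ | 2 | $(1,3,1,3)$ | $1$ |
| $(1,1)$ | 1 | $(1,3,3,3)$ | $1/3$ |
| $(0,2)$ | 2 | $(28,32,15,31)$ | $896/465$ |
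| $(1,2)$ | 2 | $(15,19,32,18)$ | $95/192$ |
| $(2,2)$ | 1 | $(11,7,8,8)$ | $77/64$ |

Therefore
$$
E\log(F/B)=\frac1{27}\log\left\{\Big(\frac{266}{279}\Big)^2\frac{77}{64}\right\}>0.
$$

Put $L$ diamonds in series, with a single edge between consecutive diamonds and at each end. A single edge has $E\log(F/B)=0$. The diamonds are independent of one another, as are the connecting edges. By the strong law, the products in (A.1) decay exponentially almost surely. As $L\to\infty$, the forward rate of the chain thus converges to a positive limit, and its backward rate converges to zero.

Given $\eta>0$, there are consequently $c>0$ and $L$ with $P(F\ge c,\ B\le c\eta)\ge1-\eta/2$. Dividing $k$ by $c$ gives (2).

Now apply the argument of Appendix A.2, which uses (2) for only one value of $\eta$, and omit the attachments that make the graph regular. Every block of the resulting support is an edge or a diamond, so the support is planar. Junctions have degree at most three, and all other vertices have degree at most four. $\square$
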